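# Multi-component splitting for equilibrium problems: exact step-size conditions and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential splitting for solvable strongly pseudomonotone equilibrium problems in Hilbert spaces, with any number of components that are convex and lower semicontinuous in the second variable. Under any of three regularity hypotheses, none of which requires Hölder continuity, the iterates converge strongly whenever the step sizes tend to zero and are not summable. Both step-size conditions are necessary, already for one problem in the plane. For one Lipschitz-type component and others that are $\tau$-Hölder in the first variable, suitable steps give the squared error $O(k^{-\tau/(2-\tau)})$, and $O(k^{-\tau})$ if the feasible set has a relative interior point. No step-size rule improves either exponent. Given such a point and a boundedness condition on the bifunction, a normalized variant attains $O(1/k)$.

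**Mathematics Subject Classification (2010):** 47J25, 65K15, 90C33.

**Keywords:** Equilibrium problem, splitting algorithm, strong pseudomonotonicity, convergence rate, lower bound.

## 1. Introduction

Equilibrium problems provide a common setting for optimization, variational inequalities and noncooperative games. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The problem is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \qquad EP(f,C)$$

A projection-type method repeatedly minimizes $\lambda_kf(x^k,\cdot)+\frac12\|\cdot-x^k\|^2$ over $C$. When $f=f_1+\dots+f_m$, it is often cheaper to treat one component at a time, as is classical for monotone operators and convex functions [3, 14].

Two-component algorithms were introduced in [1, 7], and Bregman versions appear in [17, 18]. Hai and Thuong [6, Theorem 3.2] consider three components. They assume that $f$ is strongly pseudomonotone, $f_1$ is Lipschitz-type continuous, and $f_2,f_3$ are partially Hölder continuous with smaller exponent $\tau$. Their theorem asserts strong convergence, without a rate, if

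$$\sum_k\lambda_k=\infty,\qquad \sum_k\lambda_k^{2/(2-\tau)}<\infty. \tag{1.1}$$

The two-component methods of [5, 11] avoid Hölder continuity by using subgradients; in [11] these are assumed to exist and to be bounded on bounded sets. For unsplit variational inequalities, vanishing non-summable steps are known to suffice if the operator is Lipschitz continuous [10], or continuous on a compact subset of $\mathbb R^n$ [9].

This paper improves the theorem of Hai and Thuong as follows.

- Theorem 3.2 allows any $m$ and a general modulus of continuity, and replaces the second condition in (1.1) by $\lambda_k\to0$. All components may be of Lipschitz type if $f$ is strongly monotone, or if $C$ is bounded and has a relative interior point.
- Theorem 3.3 gives rates. With one Lipschitz-type component and the others $\tau$-Hölder in the first variable, suitable steps give the squared error $O(k^{-\tau/(2-\tau)})$. This becomes $O(k^{-\tau})$ if $C$ has a relative interior point, in particular in finite dimension.
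- Examples 4.1 and 4.2 show that both exponents and both step-size conditions are sharp. The first exponent is optimal among all methods that stay in the span of their proximal steps.
- Theorem 3.6 shows that a normalized variant with suitable steps attains $O(1/k)$ if $C$ has a relative interior point and $f$ satisfies a boundedness condition. It needs neither continuity in the first variable nor bounded subgradients.

The statement in [6] also needs a correction. It allows $f_3$ to be Hölder continuous in either variable, but its inequality (3.16) uses the first. Example 4.3 shows that the other alternative is insufficient. Theorem 3.2 contains the corrected statement.

Section 2 collects definitions and lemmas. Section 3 contains the algorithms and their analysis, and Section 4 the examples.

## 2. Preliminaries

All bifunctions below are real-valued on $C\times C$ and vanish on the diagonal.

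**Definition 2.1.** Let $\gamma>0$. A bifunction $h$ is

1. $\gamma$-strongly monotone if $h(x,y)+h(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$;
2. $\gamma$-strongly pseudomonotone if $h(x,y)\ge0$ implies $h(y,x)\le-\gamma\|x-y\|^2$.

**Definition 2.2.** [1, 6] A bifunction $h$ is Lipschitz-type continuous if, for some $Q>0$,

$$|h(x,y)+h(y,z)-h(x,z)|\le Q\|x-y\|\|y-z\|\quad\forall x,y,z\in C. \tag{2.1}$$

For $\tau\in(0,1]$, it is $\tau$-Hölder in the first variable if $|h(x,z)-h(y,z)|\le L\|x-y\|^\tau$ for some $L$ and all $x,y,z\in C$. Hölder continuity in the second variable is defined in the same way. In [6], either property is called partial Hölder continuity.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. Then $\omega(t)/t$ is nonincreasing, so

$$\omega(t)\le\omega(\delta)(1+t/\delta)\qquad(t\ge0,\ \delta>0). \tag{2.2}$$

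The function $\delta^2/\omega(\delta)$ increases strictly and continuously from $0$ to $\infty$. For $\lambda>0$, define $\delta(\lambda)>0$ and $e(\lambda)$ by

$$\delta(\lambda)^2=\lambda\,\omega(\delta(\lambda)),\qquad e(\lambda):=\omega(\delta(\lambda)).$$

Both tend to $0$ with $\lambda$, and $e(\lambda)/\lambda=(\omega(\delta(\lambda))/\delta(\lambda))^2$ is nonincreasing. For the Hölder modulus $\omega_\tau(t):=L(t+t^\tau)$, $L\ge1$, we have $e(\lambda)=O(\lambda^{\tau/(2-\tau)})$ as $\lambda\to0$.

**Definition 2.3.** Let $\omega$ be a modulus and $N(x,y,z):=1+\|x\|+\|y\|+\|z\|$. We consider the following conditions on $h$, each required for all $x,y,z\in C$:

- **(U)** $|h(x,z)-h(y,z)|\le\omega(\|x-y\|)N(x,y,z)$;
- **(T)** $|h(x,y)+h(y,z)-h(x,z)|\le\omega(\|x-y\|)N(x,y,z)$;
- **(D)** $|h(x,y)|\le\omega(\|x-y\|)N(x,y,y)$.

Taking $z=y$ shows that (U) implies (D), and hence (T) with modulus $3\omega$. For $\omega=\omega_\tau$ with $L$ large, (2.1) implies (T). Hölder continuity with an exponent in $[\tau,1]$ implies (U) if it holds in the first variable, and (D) if it holds in the second.

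Let $V$ be the closed linear span of $C-C$. A *relative ball* is a set $B=\{c+v:v\in V,\ \|v\|\le r\}$ with $c\in C$ and $r>0$. The relative interior $\operatorname{ri}C$ consists of the centers of relative balls contained in $C$. It is nonempty in finite dimension.

We use the following facts from [2, Chapters 8, 9, 12]. A convex lower semicontinuous function $u:C\to\mathbb R$ is weakly lower semicontinuous, has a continuous affine minorant, and is continuous relative to $C$ at each point of $\operatorname{ri}C$. Its proximal points are characterized as follows.

**Lemma 2.4.** [2] *For such $u$, $x\in H$ and $\lambda>0$, the function $\lambda u+\frac12\|\cdot-x\|^2$ has a unique minimizer $y$ on $C$. For all $z\in C$,*

$$\|y-z\|^2+\|x-y\|^2-\|x-z\|^2=2\langle x-y,z-y\rangle\le2\lambda(u(z)-u(y)). \tag{2.3}$$

**Lemma 2.5.** *Let $h$ satisfy (T) or (D), let $c\in\operatorname{ri}C$, and let $h(c,\cdot)$ be convex and lower semicontinuous. If $B$ is a sufficiently small relative ball centered at $c$, then $h$ is bounded above on $S\times B$ for every bounded $S\subset C$.*

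*Proof.* This is immediate under (D). Under (T),

$$h(x,w)\le h(c,w)-h(c,x)+\omega(\|c-x\|)N(c,x,w).$$

The first term is bounded for $w$ near $c$. The second is bounded above for $x\in S$ because $h(c,\cdot)$ has an affine minorant. □

**Lemma 2.6.** *Let $u_1,\dots,u_m:C\to\mathbb R$ be convex and lower semicontinuous with $\sum_iu_i\ge0$, and let $z\in H$. For each $\varepsilon>0$ there is $K\ge0$ such that*

$$-\sum_{i=1}^m u_i(q_i)\le\varepsilon(1+\|x-z\|^2)+K\max_i\|q_i-x\|^2\quad\forall x,q_1,\dots,q_m\in C.$$

*Proof.* Suppose that the inequality with $K=n$ fails at $x^n,q_i^n$ for every $n\ge1$. Put $R_n=\|x^n-z\|$ and $d_n=\max_i\|q_i^n-x^n\|$. Affine minorants give a constant $A$ with

$$\varepsilon(1+R_n^2)+nd_n^2<-\sum_iu_i(q_i^n)\le A(1+R_n+d_n).$$

Thus $\{R_n\}$ is bounded and $d_n\to0$. Along a subsequence, all $q_i^n$ converge weakly to the same $q\in C$. Weak lower semicontinuity gives $\sum_iu_i(q)\le-\varepsilon$, a contradiction. □

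The last lemma is a standard estimate for recursions.

**Lemma 2.7.** *Let $a_k\ge0$ and $\kappa,\xi_k,\lambda_k>0$, with $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Suppose that $a_{k+1}\le(1-\kappa\lambda_k)a_k+\lambda_k\xi_k$ for large $k$. Then:*

(i) $\limsup a_k\le\kappa^{-1}\limsup\xi_k$;

(ii) *if $0<\kappa'<\kappa$ and $\xi_{k+1}\ge(1-\kappa'\lambda_k)\xi_k$ for large $k$, then $a_k=O(\xi_k)$.*

*Proof.* If $\xi>\limsup\xi_k$, then eventually $(a_{k+1}-\xi/\kappa)_+\le(1-\kappa\lambda_k)(a_k-\xi/\kappa)_+$. This gives (i).

For (ii), choose $M\ge1/(\kappa-\kappa')$ such that $a_k\le M\xi_k$ at one sufficiently large index. The inequality propagates, since $a_{k+1}\le M(1-\kappa'\lambda_k)\xi_k\le M\xi_{k+1}$. □

## 3. Multi-component splitting algorithms

Let $f=f_1+\dots+f_m$, where $m\ge1$.

**Assumption 1.**

**A.1** Each $f_i(x,\cdot)$, $x\in C$, is convex and lower semicontinuous.

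**A.2** There are a solution $x^*$ of $EP(f,C)$ and $\gamma>0$ such that $f(x,x^*)\le-\gamma\|x-x^*\|^2$ for all $x\in C$.

Condition A.2 makes the solution unique. It holds for every solvable $\gamma$-strongly pseudomonotone problem, and so in the setting of [6]; see [12] for existence. For $m=3$, the following method is Algorithm 3.1 of [6].

**Algorithm 3.1.** (Sequential splitting)

**Step 0.** Choose $x^0\in C$ and positive step sizes $\lambda_k$. Set $k=0$.

**Step 1.** Put $x_0^k=x^k$ and, for $i=1,\dots,m$, compute

$$x_i^k=\operatorname{argmin}\Big\{\lambda_kf_i(x_{i-1}^k,y)+\frac12\|y-x_{i-1}^k\|^2:y\in C\Big\}.$$

**Step 2.** Put $x^{k+1}=x_m^k$, increase $k$ by one and return to Step 1.

**Theorem 3.2.** *Suppose that A.1 and A.2 hold, and that one of the following holds for some modulus $\omega$:*

**(H1)** *for some $j$, the component $f_j$ satisfies (T), $f_{j+1}$ satisfies (D) if $j<m$, and all other components satisfy (U);*

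**(H2)** *$C$ is bounded, $\operatorname{ri}C\ne\emptyset$, and every component satisfies (T);*

**(H3)** *$f$ is $\gamma$-strongly monotone, and every component is Lipschitz-type continuous or satisfies (U).*

*Suppose also that*

(B.1) $\sum_k\lambda_k=\infty$,

(B.2) $\lambda_k\to0$.

*Then the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* The letter $A$ denotes positive constants independent of $k$, which may change from line to line. Fix $k$, write $x_i=x_i^k$ and $\lambda=\lambda_k$, and put

$$R=\|x^k-x^*\|,\quad a_k=R^2,\quad \sigma=\sigma_k=\sum_{i=1}^m\|x_i-x_{i-1}\|,\quad \Delta=\omega(\sigma)(1+R+\sigma).$$

The points $x_i$ lie within $\sigma$ of one another. Also, $N\le A(1+R+\sigma)$ on triples from $\{x_0,\dots,x_m,x^*\}$.

Sum (2.3) with $z=x^*$ over the $m$ subproblems. Since $\sum_i\|x_i-x_{i-1}\|^2\ge\sigma^2/m$, we get

$$a_{k+1}+\frac{\sigma^2}{m}\le a_k+2\lambda\sum_{i=1}^m\Psi_i,\qquad \Psi_i:=f_i(x_{i-1},x^*)-f_i(x_{i-1},x_i). \tag{3.1}$$

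We claim that there is a constant $A_1$ such that, for every $\varepsilon>0$ and some $K=K(\varepsilon)$ independent of $k$,

$$\sum_i\Psi_i\le-\gamma R^2+A_1\Delta+\varepsilon(1+R^2)+K\sigma^2. \tag{3.2}$$

Under (H1) and (H2), we prove this with $\varepsilon=K=0$. In these two cases it suffices to find $p\in C$ such that

$$\|p-x_0\|\le A\sigma,\qquad \Psi_i\le f_i(p,x^*)+A\Delta\quad(i=1,\dots,m). \tag{3.3}$$

Indeed, A.2 then gives

$$f(p,x^*)\le-\gamma\|p-x^*\|^2\le-\gamma R^2+2\gamma R\|p-x_0\|\le-\gamma R^2+A\Delta.$$

*Case (H1).* Take $p=x_j$. For $i=j$, the bound in (3.3) is (T) at the triple $(x_{j-1},x_j,x^*)$. For $i=j+1$, it follows from (D), since $\Psi_{j+1}=f_{j+1}(p,x^*)-f_{j+1}(p,x_{j+1})$. For the other indices, (U) gives

$$f_i(x_{i-1},x^*)\le f_i(p,x^*)+A\Delta,\qquad |f_i(x_{i-1},x_i)|\le A\Delta.$$

*Case (H2).* By Lemma 2.5, there are a relative ball $B\subset C$, with center $c$ and radius $r$, and $M\ge0$ such that all $f_i\le M$ on $C\times B$. If $\sigma=0$, take $p=x_0$. Otherwise put

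$$\theta=\frac{\sigma}{\sigma+r},\qquad p=(1-\theta)x_0+\theta c,\qquad c_i=c+\frac r\sigma(x_0-x_i).$$

Then $c_i\in B$ and $p=(1-\theta)x_i+\theta c_i$ for $i=0,\dots,m$. Hence $\|p-x_i\|\le\sigma\operatorname{diam}(C)/r$. For $i\ge1$, convexity gives $f_i(x_i,p)\le\theta M\le M\sigma/r$.

Apply (T) at $(x_{i-1},x_i,x^*)$ and at $(x_i,p,x^*)$. By (2.2) and the boundedness of $C$,

$$\Psi_i\le f_i(x_i,p)+f_i(p,x^*)+A\omega(\sigma)\le f_i(p,x^*)+A\Delta.$$

This proves (3.3).

*Case (H3).* If $f_i$ satisfies (2.1), then

$$\begin{aligned}
\Psi_i&\le f_i(x_i,x^*)+Q\sigma(R+\sigma),\\
f_i(x_i,x^*)&\le f_i(x_i,x_0)+f_i(x_0,x^*)+Q\sigma R,\\
f_i(x_i,x_0)&\le f_i(x^*,x_0)-f_i(x^*,x_i)+Q\sigma(R+\sigma).
\end{aligned}$$

With $q_i=x_i$, these yield

$$\Psi_i\le f_i(x_0,x^*)+f_i(x^*,x_0)-f_i(x^*,q_i)+A\Delta.$$

If $f_i$ satisfies (U), the same inequality holds with $q_i=x_0$, by the argument in Case (H1). Summation and strong monotonicity give

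$$\sum_i\Psi_i\le-\gamma R^2+A\Delta-\sum_if_i(x^*,q_i).$$

Lemma 2.6, with $u_i=f_i(x^*,\cdot)$, $x=x_0$ and $z=x^*$, now proves (3.2).

*Conclusion of the proof.* Let $k$ be so large that $\delta=\delta(\lambda)\le1$. By (2.2), $\lambda\omega(\sigma)\le\delta^2+\delta\sigma$. Therefore

$$\lambda\Delta\le\delta^2(1+R)+2\delta\sigma(1+R)+\delta\sigma^2.$$

Young's inequality and the identity $\delta^2=\lambda e(\lambda)$ give a constant $A_2$ with

$$2A_1\lambda\Delta\le\Big(\frac1{4m}+2A_1\delta\Big)\sigma^2+A_2\lambda e(\lambda)(1+R^2).$$

For large $k$ we have $2A_1\delta+2K\lambda\le1/(4m)$. Then (3.1) and (3.2) imply

$$a_{k+1}+\frac{\sigma_k^2}{2m}\le(1-2\gamma\lambda_k)a_k+\lambda_k\big(A_2e(\lambda_k)+2\varepsilon\big)(1+a_k).$$

Fix $\kappa\in(0,2\gamma)$ and take $2\varepsilon<2\gamma-\kappa$. Since $e(\lambda_k)\to0$, for large $k$ we obtain

$$a_{k+1}+\frac{\sigma_k^2}{2m}\le(1-\kappa\lambda_k)a_k+\lambda_k\big(A_2e(\lambda_k)+2\varepsilon\big). \tag{3.4}$$

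Lemma 2.7(i) gives $\limsup a_k\le2\varepsilon/\kappa$. Letting $\varepsilon\to0$ completes the proof. □

**Theorem 3.3.** *Suppose that A.1, A.2, (B.1), (B.2) and either (H1) or (H2) hold, and that*

(B.3) *$\{\lambda_k\}$ is nonincreasing and $\limsup_k(1/\lambda_{k+1}-1/\lambda_k)<2\gamma$.*

*Then Algorithm 3.1 satisfies:*

(a) $\|x^k-x^*\|^2=O(e(\lambda_k))$;

(b) $\|x^k-x^*\|^2=O(\omega(\lambda_k))$ *if $\operatorname{ri}C\neq\emptyset$.*

*For $\omega=\omega_\tau$ and $\lambda_k=a/(k+1)$ with $a>1/(2\gamma)$, these bounds are $O(k^{-\tau/(2-\tau)})$ and $O(k^{-\tau})$, respectively.*

*Proof.* By (B.3), we can choose $0<\kappa'<\kappa<2\gamma$ such that, for large $k$,

$$\frac{\lambda_{k+1}}{\lambda_k}\ge\frac1{1+\kappa'\lambda_k}\ge1-\kappa'\lambda_k.$$

Both $e(\lambda)/\lambda$ and $\omega(\lambda)/\lambda$ are nonincreasing. Hence positive multiples of $e(\lambda_k)$ and of $\omega(\lambda_k)$ satisfy the condition on $\xi_k$ in Lemma 2.7(ii). Part (a) follows from (3.4) with $\varepsilon=0$.

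For (b), note that $\{a_k\}$ is bounded, and so is $\{\sigma_k\}$ by (3.4). Thus all $x_i^k$ lie in a bounded set. Inequalities (3.1) and (3.2), with $\varepsilon=K=0$, give

$$a_{k+1}\le(1-2\gamma\lambda_k)a_k+A\lambda_k\omega(\sigma_k). \tag{3.5}$$

We show that $\sigma_k$ is of order $\lambda_k$ up to a telescoping term. There are a relative ball $B\subset C$, with center $c$ and radius $r$, and $M\ge0$ such that

$$f_i(x_{i-1}^k,w)-f_i(x_{i-1}^k,x_i^k)\le M\quad\text{for all } w\in B \text{ and all } i,k.$$

Under (D), both terms on the left are bounded. Under (T), their difference is at most $f_i(x_i^k,w)+A$, and Lemma 2.5 applies.

Let $d_i=\|x_{i-1}^k-x_i^k\|$. If $d_i>0$, use (2.3) with $z=c+r(x_{i-1}^k-x_i^k)/d_i\in B$ to get

$$rd_i+\langle x_{i-1}^k-x_i^k,c-x_i^k\rangle\le M\lambda_k.$$

Expanding the inner product gives

$$2rd_i\le\|x_{i-1}^k-c\|^2-\|x_i^k-c\|^2+2M\lambda_k,$$

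which also holds if $d_i=0$. With $b_k=\|x^k-c\|^2$, summation over $i$ yields

$$2r\sigma_k\le b_k-b_{k+1}+2mM\lambda_k. \tag{3.6}$$

By (2.2), $\lambda_k\omega(\sigma_k)\le\omega(\lambda_k)(\lambda_k+\sigma_k)$. So (3.5) and (3.6) give, for a fixed $A_3>0$,

$$a_{k+1}\le(1-2\gamma\lambda_k)a_k+A_3\omega(\lambda_k)(b_k-b_{k+1})+A\lambda_k\omega(\lambda_k).$$

Put $E_k=a_k+A_3\omega(\lambda_k)b_k$. Since $\omega(\lambda_k)$ is nonincreasing and $b_k$ is bounded,

$$E_{k+1}\le(1-2\gamma\lambda_k)E_k+A\lambda_k\omega(\lambda_k).$$

Lemma 2.7(ii) gives $a_k\le E_k=O(\omega(\lambda_k))$. □

**Remark 3.4.**

(a) The corrected theorem of [6] follows from (H1) with $m=3$, $j=1$ and $\omega=\omega_\tau$. For $\lambda_k=(k+1)^{-\alpha}$, condition (1.1) requires $1-\tau/2<\alpha\le1$. Theorem 3.2 allows every $\alpha\in(0,1]$, so $\tau$ need not be known.

(b) A uniformly continuous function on a convex set admits a concave modulus of continuity. Hence, if $C$ is compact, joint continuity of the components already implies (H1).

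(c) Suppose that the subproblems with $i>j$ use $f_i(x_j^k,\cdot)$ in place of $f_i(x_{i-1}^k,\cdot)$, so that the first argument is frozen as in [11]. Then (H1) may be weakened by requiring only (D) for all $i>j$. Indeed, $\Psi_i$ becomes $f_i(p,x^*)-f_i(p,x_i)$, so (3.3) holds, and the rest of both proofs is unchanged. This modification recovers the case of [6] that fails in Example 4.3.

(d) Under (H1) or (H2), the components may be mildly nonconvex. Suppose that each $f_i(x,\cdot)+\frac\rho2\|\cdot\|^2$ is convex and lower semicontinuous, with $0\le m\rho<2\gamma$ and $\rho\lambda_k<1$. Algorithm 3.1 then coincides with the same algorithm for the components $f_i(x,y)+\frac\rho2\|y-x\|^2$ and the steps $\lambda_k/(1-\rho\lambda_k)$. The added term satisfies (U) with a linear modulus. Both theorems therefore hold with $\gamma-m\rho/2$ in place of $\gamma$.

This covers the electricity market model of [6, Example 4.1], whose concave production cost violates A.1. Its three components are smooth on a box, and one may take $\gamma=0.4$ and $\rho=0.01$. The steps $\lambda_k=2/(k+1)$ give the squared error $O(1/k)$.

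(e) Several devices above have earlier origins. Absorbing a Hölder term into a quadratic one is standard; see [4]. The use of lower semicontinuity in place of a constraint qualification in (H3) is in the spirit of the product formula of Kato and Masuda [8]. Inequality (3.6) adapts the classical argument for Fejér monotone sequences with respect to a set with interior [2, Chapter 5].

When $\operatorname{ri}C\neq\emptyset$, the same component subproblems can give a rate independent of $\tau$. We use them to construct an approximate subgradient, and then take the normalized step of Santos and Scheimberg [16]. In convex minimization, the use of an interior point in place of a Lipschitz bound appears in Renegar's work [15].

**Algorithm 3.5.** (Normalized splitting)

**Step 0.** Choose $x^0\in C$ and positive numbers $\beta_k$. Set $\mu=1$ and $k=0$.

**Step 1.** For $i=1,\dots,m$, compute

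$$y_i=\operatorname{argmin}\Big\{\mu f_i(x^k,y)+\frac12\|y-x^k\|^2:y\in C\Big\}.$$

If $-\sum_if_i(x^k,y_i)>\beta_k$, halve $\mu$ and repeat Step 1.

**Step 2.** With $P_C$ the projection onto $C$, put

$$g^k=\frac1\mu\sum_i(x^k-y_i),\qquad \eta_k=\frac{\beta_k}{\max\{1,\|g^k\|\}},\qquad x^{k+1}=P_C(x^k-\eta_kg^k).$$

Increase $k$ by one and return to Step 1 with the current $\mu$.

**Theorem 3.6.** *Suppose that A.1 and A.2 hold, and that $C$ contains a relative ball $B$ such that $f$ is bounded above on $S\times B$ for every bounded $S\subset C$. Then Algorithm 3.5 is well defined, and the following hold.*

(a) *If $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, then $x^k\to x^*$ strongly.*

(b) *There is $\bar a>0$, depending only on the problem, such that $\beta_k=a/(k+1)$ with $a>\bar a$ gives $\|x^k-x^*\|^2=O(1/k)$.*

(c) *If in (b) every $f_i$ satisfies (D) with $\omega_\tau$, the first $k$ iterations use $mk+O(\log k)$ component subproblems and $k$ projections.*

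*Proof.* By (2.3) with $z=x^k$,

$$\|y_i-x^k\|^2\le-\mu f_i(x^k,y_i). \tag{3.7}$$

An affine minorant of $f_i(x^k,\cdot)$ shows that $y_i\to x^k$ as $\mu\to0$. By lower semicontinuity, the test in Step 1 is passed after finitely many halvings. Summing (2.3) then gives

$$\langle g^k,z-x^k\rangle\le f(x^k,z)+\beta_k\quad\forall z\in C. \tag{3.8}$$

Since $P_C$ is nonexpansive and $\eta_k\|g^k\|\le\beta_k$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\eta_k\langle g^k,z-x^k\rangle+\beta_k^2\quad\forall z\in C. \tag{3.9}$$

Put $a_k=\|x^k-x^*\|^2$. Taking $z=x^*$ and using $\eta_k\le\beta_k$, we obtain

$$a_{k+1}\le\exp(-2\gamma\eta_k)\,a_k+3\beta_k^2. \tag{3.10}$$

(a) By (3.10), $\{x^k\}$ is bounded. Let $c$ and $r$ be the center and radius of $B$. Choose $M\ge0$ and $k_0$ such that $f(x^k,w)+\beta_k\le M$ for all $w\in B$ and $k\ge k_0$. As $g^k\in V$, maximizing the left side of (3.8) over $B$ gives

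$$r\|g^k\|+\langle g^k,c-x^k\rangle\le M.$$

Insert this into (3.9) with $z=c$, and use $\beta_k\le\eta_k(1+\|g^k\|)$. With $b_k=\|x^k-c\|^2$, we get

$$2r\beta_k\le b_k-b_{k+1}+2(M+r)\eta_k+\beta_k^2.$$

Put $\theta=r/(M+r)$. Summation gives a constant $A$ such that

$$\sum_{j=l}^{k-1}\eta_j\ge\theta\sum_{j=l}^{k-1}\beta_j-A\qquad(k_0\le l\le k).$$

Iterating (3.10) therefore yields

$$a_k\le A\exp\Big(-2\gamma\theta\sum_{j=k_0}^{k-1}\beta_j\Big)+A\sum_{l=k_0}^{k-1}\beta_l^2\exp\Big(-2\gamma\theta\sum_{j=l+1}^{k-1}\beta_j\Big). \tag{3.11}$$

The right side tends to zero by dominated convergence.

(b) By (a), after increasing $k_0$ we may take

$$M=1+\max\big\{0,\ \sup\{f(x,w):x\in C,\ \|x-x^*\|\le1,\ w\in B\}\big\}.$$

This number does not depend on $a$. Put $\bar a=1/(2\gamma\theta)$ and $\alpha=2\gamma\theta a>1$. Then (3.11) gives

$$a_k\le Ak^{-\alpha}\Big(1+\sum_{l=1}^kl^{\alpha-2}\Big)=O(1/k).$$

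(c) Let $d=\|y_i-x^k\|$. By (3.7), (D) and the boundedness of $\{x^k\}$,

$$d^2\le A\mu(d+d^\tau)(1+d)\le2A\mu(1+d)^2.$$

For $\mu$ below a fixed threshold, this forces $d\le1$. Then $d\le A\mu^{1/(2-\tau)}$ and $-f_i(x^k,y_i)\le A\mu^{\tau/(2-\tau)}$. So the test is passed whenever $\mu$ is below a fixed multiple of $(k+1)^{-(2-\tau)/\tau}$. Since $\mu$ never increases, only $O(\log k)$ halvings occur in the first $k$ iterations. □

**Remark 3.7.** By Lemma 2.5, the hypothesis on $B$ holds if $\operatorname{ri}C\ne\emptyset$ and each component satisfies (T) or (D). In finite dimension it also holds whenever $f(\cdot,y)$ is upper semicontinuous for each $y$. To see this, choose $B$ inside the convex hull of finitely many points $w_l\in C$ and use $f(x,w)\le\max_lf(x,w_l)$.

## 4. Examples

Examples 4.1 and 4.2 satisfy the hypotheses of [6] with Hölder continuity in the first variable, and their bifunctions are strongly monotone. Fix $\tau\in(0,1]$.

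**Example 4.1.** (*The exponent $\tau/(2-\tau)$ is optimal*)

We follow the classical principle of revealing one coordinate per step; see [13]. Put

$$\nu=\frac{\tau}{2-\tau},\qquad W_j=j^{-\nu},\qquad s_j=(W_j-W_{j+1})^{1/2}\quad(j\ge1).$$

Then $\sum_js_j^2=1$, and

$$C=\{(s_jt_j)_{j\ge1}:1\ge t_1\ge t_2\ge\dots\ge0\}\subset\ell^2$$

is closed and convex with diameter $1$. For $x=(s_jt_j)$ and $y=(s_ju_j)$ in $C$, set $t_0=u_0=1$ and

$$h(x,y)=\sum_{j\ge1}W_j(t_j-t_{j-1})(u_j-t_j).$$

The series converges uniformly, so $h(x,\cdot)$ is affine and continuous. The point $x^*=(s_j)$ solves $EP(h,C)$, since $h(x^*,\cdot)=0$.

*Strong monotonicity.* With $v_j=t_j-u_j$, summation by parts gives

$$h(x,y)+h(y,x)=-\sum_jW_j(v_j-v_{j-1})v_j\le-\frac12\sum_jW_j(v_j^2-v_{j-1}^2)=-\frac12\|x-y\|^2.$$

*Hölder continuity.* Let $z=(s_jt_j')\in C$ with $t_0'=1$. Now put $d=\|x-z\|$, $v_j=t_j-t_j'$ and $w_j=u_j-t_j'$. We have

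$$|v_j|\le\min\{1,d/s_j\}\le(d/s_j)^\tau,\qquad s_j^2\ge\nu(2j)^{-\nu-1}.$$

Since $(\nu+1)\tau/2=\nu$, it follows that $W_j|v_j|\le L_0d^\tau$, where $L_0=2^\nu\nu^{-\tau/2}$. Summation by parts yields

$$\begin{aligned}
h(x,y)-h(z,y)&=\sum_jW_j(t_{j-1}-t_j)v_j+\sum_jW_j(v_j-v_{j-1})w_j\\
&=\sum_jW_j(t_{j-1}-t_j)v_j+\sum_jW_{j+1}v_j(w_j-w_{j+1})+\langle x-z,y-z\rangle.
\end{aligned}$$

The sequences $(t_j)$ and $(w_j)$ have total variation at most $1$ and $2$, respectively. Hence $|h(x,y)-h(z,y)|\le(3L_0+1)d^\tau$.

*Lower bound.* Let $H_n$ be the span of the first $n$ coordinate vectors, with $H_0=\{0\}$. If $p\in C\cap H_n$, then $h(p,y)$ depends only on the first $n+1$ coordinates of $y$. Setting the remaining coordinates to zero keeps $y$ in $C$. Therefore, for $q\in H_n$ and $\lambda\ge0$,

$$\operatorname{argmin}\Big\{\lambda h(p,y)+\frac12\|y-q\|^2:y\in C\Big\}\in H_{n+1}.$$

Consider any method that starts at $0$ and chooses $p$, $q$ and its output in the linear span of the solutions of its earlier subproblems. After $n$ subproblems its output $x$ lies in $H_n$, so

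$$\|x-x^*\|^2\ge\sum_{j>n}s_j^2=(n+1)^{-\tau/(2-\tau)}.$$

In particular, take $f_2=h$, $f_1=f_3=0$ and $x^0=0$ in Algorithm 3.1. Then $\|x^k-x^*\|^2\ge(k+1)^{-\tau/(2-\tau)}$ for all $k$ and all step sizes.

**Example 4.2.** (*The step-size conditions and the exponent $\tau$ are sharp*)

Let $C=[0,1]^2$. Define $\psi(0,t)=0$ and $\psi(v,t)=v^2\arctan(t/v)$ for $0<v\le1$. For $v>0$, differentiation gives

$$\psi_t=\frac{v^3}{v^2+t^2}\in(0,1],\qquad|\psi_{tt}|\le1,\qquad|\psi_v|\le4v. \tag{4.1}$$

Let $v(s)=s^{\tau/2}$. For $x=(s,u)$, $y=(s',u')$ and $t=u'-u$, put

$$\begin{aligned}
f_1(x,y)&=3\langle x,y-x\rangle,\\
f_2(x,y)&=-(s'-s)+t^2/2+\psi(v(s),t),\\
f_3(x,y)&=(s'-s)+t^2/2-\psi(v(s),t).
\end{aligned}$$

The component $f_1$ satisfies (2.1). By (4.1), A.1 holds and $|\psi(v,t)-\psi(\tilde v,t)|\le2|v^2-\tilde v^2|$. Thus $f_2$ and $f_3$ are $\tau$-Hölder in the first variable and Lipschitz in the second. The sum $f(x,y)=3\langle x,y-x\rangle+t^2$ is $1$-strongly monotone, and $x^*=0$.

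Run Algorithm 3.1 from $x^0=(0,1)$ with arbitrary positive steps, and write $\bar\lambda_k=\min\{\lambda_k,1\}$. If $x^k=(0,u_k)$, the first two subproblems give $(0,\bar u)$ and $(\bar\lambda_k,\bar u)$, where $\bar u=(1-3\lambda_k)_+u_k$. The third gives $(0,\min\{1,\bar u+t\})$, where

$$(1+\lambda_k)t=\frac{\lambda_kv^3}{v^2+t^2},\qquad v=v(\bar\lambda_k).$$

This equation implies $0<t<v$, and hence

$$t\ge\frac{\lambda_kv}{2(1+\lambda_k)}\ge\frac{\bar\lambda_kv}4.$$

Since $\bar u+\bar\lambda_k/4\le1$, we obtain

$$u_{k+1}\ge(1-3\lambda_k)_+u_k+\tfrac14\bar\lambda_k\,v(\bar\lambda_k)>0. \tag{4.2}$$

If $u_k\to0$, then (4.2) forces $\lambda_k\to0$. If $\sum\lambda_k<\infty$, then for a large $k_0$ and all $k\ge k_0$,

$$u_k\ge u_{k_0}\prod_{j\ge k_0}(1-3\lambda_j)>0.$$

Together with Theorem 3.2, this shows that **$x^k\to x^*$ if and only if (B.1) and (B.2) hold.**

For the rate, put $w_k=u_k^{-2/\tau}$. We show that $w_{k+1}\le w_k+A$, with $A$ depending only on $\tau$.

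- If $u_{k+1}\ge u_k$, then $w_{k+1}\le w_k$.
- If $\lambda_k>1/4$, then (4.2) gives $w_{k+1}\le32^{2/\tau}$.
- If $u_{k+1}<u_k$ and $\lambda_k\le1/4$, then (4.2) gives $\lambda_k^{\tau/2}<12u_k$, that is, $\lambda_kw_k<12^{2/\tau}$. Choose $A'$ with $(1-3\lambda)^{-2/\tau}\le1+A'\lambda$ on $[0,1/4]$. Then $w_{k+1}\le(1+A'\lambda_k)w_k\le w_k+12^{2/\tau}A'$.

Consequently, for every choice of step sizes,

$$\|x^k-x^*\|^2\ge(1+Ak)^{-\tau}\qquad\forall k\ge0.$$

On the same problem, Algorithm 3.5 attains $O(1/k)$ with $3k+O(\log k)$ component subproblems, by Theorem 3.6.

**Example 4.3.** (*Hölder continuity in the second variable is insufficient*)

In Example 4.2, take instead $v(0)=0$ and $v(s)=1$ for $s>0$. The bifunctions $f$ and $f_1$ do not change. The components $f_2$ and $f_3$ remain convex and uniformly Lipschitz in the second variable. Thus the problem satisfies the assumptions of [6, Theorem 3.2] as printed.

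The derivation of (4.2) is unchanged and gives

$$u_{k+1}\ge(1-3\lambda_k)_+u_k+\bar\lambda_k/4.$$

By induction, $u_k\ge1/12$ for all $k$. Hence no choice of step sizes makes Algorithm 3.1 converge to $x^*$ from $(0,1)$. Both the modification in Remark 3.4(c) and Algorithm 3.5 converge on this problem under their stated step-size conditions.

## 5. Conclusion

Under Assumption 1 and any of (H1)–(H3), sequential splitting with any number of components converges strongly for all vanishing non-summable step sizes, and neither step-size condition can be dropped. Under (H1) with a Hölder modulus, the best worst-case exponent of its squared error is $\tau/(2-\tau)$ in general and $\tau$ when $\operatorname{ri}C\ne\emptyset$. In the latter case, the normalized algorithm reaches the exponent $1$.

No rate is claimed under (H3) alone. We also leave open the case of several Lipschitz-type components with a strongly pseudomonotone sum when none of (H1)–(H3) holds.
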